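\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\title{Limits of rank-based methods for first order Sobol index inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\var}{\operatorname{var}}
\newcommand{\opt}{{\operatorname{opt}}}
\newcommand{\av}{{\operatorname{av}}}
\newcommand{\loc}{{\operatorname{loc}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\begin{document}

\maketitle

\begin{abstract}
Klein and Rochet proved that an average of lagged rank estimators of $\eta=\E(\E(Y|X)^2)$ reaches the efficiency bound. We determine how fast this bound can be approached when the conditional mean and variance are bounded and Lipschitz and the input has an arbitrary atomless law on an interval. For a fixed interval, the worst-case excess of the root mean square error over the bound has order $n^{-2/3}$ for the best function of the first $\sqrt n/4$ lagged estimators, $n^{-3/4}$ for the best function of the sorted outputs, and $n^{-4/5}$ for the best estimator. The plain average of $n^{1/3}$ lags attains the first rate. We then let the length $\Delta$ of the interval grow and find the order of the smallest $\eta$ that ranks can uniformly distinguish from zero. Detection remains possible until $\Delta$ is of order $n^{5/4}$. For $|Y|\le1$ and $\sqrt n\ll\Delta\ll n^{5/4}$, we obtain the exact limit of the minimax error of rank-based tests. It is approached by giving the first two lags weights close to $1$ and $-1$.
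\end{abstract}

\textbf{Keywords:} sensitivity analysis, minimax lower bound, detection boundary

\section{Introduction}

The influence of a real input $X$ on a square integrable output $Y$ is commonly measured by the first order Sobol index
$$ S:=\frac{\var(\E(Y|X))}{\var(Y)}=\frac{\eta-\E(Y)^2}{\var(Y)},\qquad \eta:=\E\big(\E(Y|X)^2\big). $$
The difficult term is $\eta$. Following Chatterjee \cite{Cha}, Gamboa et al.~\cite{GGKL} estimate it by sorting an iid sample according to the inputs and multiplying consecutive outputs. Three lines of work bear on the quality of this method.
\begin{itemize}
\item The estimator is asymptotically Gaussian \cite{GGKL}. For bounded outputs, a regression function with finite $2$-variation is now known to suffice \cite{CGP}.
\item Its variance exceeds the efficiency bound $\sigma^2_\opt/n$ of \cite{DG,KLRN}. Klein and Rochet \cite{KR} remove the difference asymptotically by averaging over the lags $1,\dots,k$, and suggest $k=\lfloor n^{1/3}\rfloor$ as a rule of thumb.
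\item For the related problem of testing independence, local power has been studied for one lag \cite{ADN} and for many lags \cite{LH}.
\end{itemize}

These results leave open how close to the bound a rank-based method can be for a given $n$. The question matters when screening inputs, because $\sigma_\opt$ vanishes with $\eta$ and the remainder then governs the error.

We answer it under the boundedness and Lipschitz assumptions of \cite{KR}, for an arbitrary atomless input law on $[0,\Delta]$. For fixed $\Delta$, the smallest worst-case remainder has order $n^{-2/3}$, $n^{-3/4}$ or $n^{-4/5}$, according to whether one uses the first $\sqrt n/4$ lagged estimators, all the sorted outputs, or the whole sample. Thus no choice of weights on these lags, and no nonlinear combination of them, improves the rate of the rule of thumb. A different rank-based estimator does improve it, and discarding the input values still has a polynomial cost.

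The theory of \cite{KR} requires the range of the inputs to be $o(\sqrt n)$. Beyond this point, we show that the detection boundary of rank-based tests of $\eta=0$ is $\min(1,\Delta^{2/3}n^{-5/6})$. For $|Y|\le 1$ and $\sqrt n\ll\Delta\ll n^{5/4}$, we also find the exact constant.

The closest earlier results concern Gaussian white noise. Cai and Low \cite{CL} showed that quadratic rules can be suboptimal for estimating a squared norm over Besov balls, and that local thresholding repairs them. Our improved estimator borrows this idea. The exponent $3/4$ is the one given by the testing rate of Lepski and Spokoiny \cite{LS} for one derivative in $L^1$, and $4/5$ is Ingster's exponent for Lipschitz signals. The corresponding two lower bounds use Ingster's mixture method \cite{IS}. Other arguments are needed to treat arbitrary functions of the lags, to threshold a heteroscedastic noise that has only two moments, and to handle $\Delta>\sqrt n$, where the boundary comes from the random spacings of the inputs.

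Section \ref{sec:rank} defines the model and the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:models} describes the examples behind the lower bounds. The Appendix contains the proofs.

\section{Rank estimators and excess risk}\label{sec:rank}

Write $\Phi(X)=\E(Y|X)$ and $V(X)=\var(Y|X)$. For $\Delta\ge1$, let $\cP(\Delta)$ be the set of laws of $(X,Y)$ such that $X$ is atomless with values in $[0,\Delta]$ and, for all $x,x'$,
\begin{gather}
|\Phi(x)|\le1,\qquad 0\le V(x)\le1, \label{H1}\tag{H1}\\
|\Phi(x)-\Phi(x')|\le|x-x'|,\qquad |V(x)-V(x')|\le2|x-x'|. \label{H2}\tag{H2}
\end{gather}
These are the first two assumptions of \cite{KR}. By rescaling $Y$, other numerical constants lead to the same rates. The third assumption of \cite{KR} holds throughout $\cP(\Delta)$ when
\begin{equation}\label{H3}\tag{H3} k^2\Delta^2=o(n). \end{equation}
We allow $\Delta$ to depend on $n$, which amounts to letting the Lipschitz constants grow.

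Given an iid sample $(X_i,Y_i)_{i\le n}$, let $(X_{(i)},Y_{(i)})_{i\le n}$ be the same points in increasing order of the inputs. The estimators of \cite{KR} are
$$ \widehat\eta^{(\ell)}=\frac1{n-\ell}\sum_{i=1}^{n-\ell}Y_{(i)}Y_{(i+\ell)},\qquad \widehat\eta^{(k)}_\av=\frac1k\sum_{\ell=1}^k\widehat\eta^{(\ell)}. $$
We call a possibly randomized procedure
\begin{itemize}
\item \emph{lag-based} if it is a measurable function of $\widehat\eta^{(1)},\dots,\widehat\eta^{(K)}$ and $X_1,\dots,X_n$, where $K=\lfloor\sqrt n/4\rfloor$;
\item \emph{rank-based} if it is a measurable function of $Y_{(1)},\dots,Y_{(n)}$.
\end{itemize}
The first class covers all the lags permitted by \eqref{H3}. For the second, knowing the sorting permutation would add nothing, since it is uniform and independent of the sorted sample.

The efficiency bound is
$$ \sigma^2_\opt=4\,\E\big(\Phi^2(X)V(X)\big)+\var\big(\Phi^2(X)\big)\le5\eta . $$
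With $\|\cdot\|$ the $L^2$ norm of a random variable, we define the \emph{excess risk} of an estimator by
$$ \cR(\widehat\eta)=\sup_{\cP(\Delta)}\Big(\|\widehat\eta-\eta\|-\frac{\sigma_\opt}{\sqrt n}\Big). $$
The oracle $\eta_n^*=n^{-1}\sum_i\big(2Y_i\Phi(X_i)-\Phi^2(X_i)\big)$ has mean $\eta$ and variance $\sigma^2_\opt/n$. Hence $\cR(\widehat\eta)\le\sup_{\cP(\Delta)}\|\widehat\eta-\eta_n^*\|$, and we state the upper bounds in this stronger form.

Our improved estimator is built from block statistics (see \cite{NLLC} for a blockwise version of Chatterjee's coefficient). If $\pi$ is a family of disjoint sets of ranks, each of size at least two, put
$$ Q(\pi)=\sum_{I\in\pi}\frac1{|I|-1}\sum_{i,i'\in I,\ i\ne i'}Y_{(i)}Y_{(i')}. $$
For $\Delta\le\sqrt n$, let $m=2^J$ satisfy $\sqrt n/\Delta<m\le2\sqrt n/\Delta$. Cut the ranks into consecutive blocks of length $3m$, leaving a final stretch of between $2$ and $3m+1$ ranks. Let $\pi_{\rm end}$ divide this stretch into consecutive pairs and at most one triple.

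Split each block into three \emph{strands} $r=1,2,3$ according to the rank modulo $3$. For $0\le j<J$, let $\pi_{r,j}$ divide strand $r$ into $2^j$ consecutive groups of equal size. For $1\le j<J$, set
$$ D_{r,j}=Q(\pi_{r,j})-Q(\pi_{r,j-1}),\qquad \chi_{r,j}=\mathbf 1\big\{|D_{r',j}|>2^j\text{ for both }r'\ne r\big\}. $$
A refinement of one strand is kept when the other two strands both call for it:
$$ \widehat\eta_\loc=\frac1n\bigg[Q(\pi_{\rm end})+\sum_{\text{blocks}}\ \sum_{r=1}^3\Big(Q(\pi_{r,0})+\sum_{j=1}^{J-1}\chi_{r,j}D_{r,j}\Big)\bigg]. $$
This estimator is rank-based and takes $O(n)$ operations after sorting.

\section{Theoretical results}\label{sec:theory}

In the first three statements, $c$ and $C$ are positive absolute constants and $n$ exceeds an absolute constant. We begin with the limit of what the lagged estimators can achieve.

\begin{theorem}\label{th:lag}
Let $1\le\Delta\le\sqrt n$. Every lag-based estimator satisfies
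$$ \cR(\widehat\eta)\ge c\,\Delta^{1/3}n^{-2/3}. $$
For $k=\lfloor n^{1/3}\Delta^{-2/3}\rfloor$, we have $\|\widehat\eta^{(k)}_\av-\eta_n^*\|\le C\Delta^{1/3}n^{-2/3}$ on $\cP(\Delta)$.
\end{theorem}

This justifies the choice $k\asymp n^{1/3}$ on a fixed interval. The lower bound applies to signed weights, to extrapolation in $\ell$, and to any selection of $k$ or of the weights from the inputs and the first $K$ lagged estimators. The sorted outputs nevertheless contain more information.

\begin{theorem}\label{th:rank}
Let $1\le\Delta\le\sqrt n$. Every rank-based estimator satisfies
$$ \cR(\widehat\eta)\ge c\,\Delta^{1/2}n^{-3/4}. $$
Moreover, $\|\widehat\eta_\loc-\eta_n^*\|\le C\Delta^{1/2}n^{-3/4}$ on $\cP(\Delta)$.
\end{theorem}

The ratio of the two rates is $(\sqrt n/\Delta)^{1/6}$, which diverges whenever \eqref{H3} holds. No moment of the noise beyond the second is needed. For comparison, we give the rate available when the input values are used.

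\begin{prop}\label{prop:all}
Let $1\le\Delta\le n^{1/3}$. Every estimator satisfies $\cR(\widehat\eta)\ge c\,\Delta^{2/5}n^{-4/5}$, and some estimator satisfies $\|\widehat\eta-\eta_n^*\|\le C\Delta^{2/5}n^{-4/5}$ on $\cP(\Delta)$.
\end{prop}

We now remove the restriction on $\Delta$ and ask which values of $\eta$ can be distinguished from zero. The \emph{total error} of a test at separation $\rho$ is
$$ \sup_{\cP(\Delta),\ \eta=0}\PP(\text{reject})+\sup_{\cP(\Delta),\ \eta\ge\rho}\PP(\text{accept}), $$
where an empty supremum is zero. Let $\gamma(\rho)$ be its infimum over rank-based tests.

\begin{theorem}\label{th:detect}
Let
$$ \rho_n=\begin{cases}\Delta^{1/2}n^{-3/4}&\text{if }1\le\Delta\le n^{1/2},\\ \Delta^{2/3}n^{-5/6}&\text{if }n^{1/2}<\Delta\le n^{5/4},\\ 1&\text{if }\Delta>n^{5/4}.\end{cases} $$
For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon,n_\varepsilon>0$ such that, for $n\ge n_\varepsilon$ and all $\Delta\ge1$,
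$$ \gamma(c_\varepsilon\rho_n)\ge1-\varepsilon,\qquad\gamma(C_\varepsilon\rho_n)\le\varepsilon. $$
The upper bound is attained by thresholding $\widehat\eta_\loc$ if $\Delta\le\sqrt n$, and $\widehat\eta^{(1)}$ otherwise.
\end{theorem}

The same rate holds for the numerator $\var(\Phi(X))$ of $S$ when $\E(Y)$ is unknown. Indeed, the alternatives used for this lower bound have $\E(Y)^2=o(\eta)$. For the upper bound, let $n'=\lfloor n/2\rfloor$. The pairs $(X_i,(Y_i-Y_{n'+i})/2)$, $i\le n'$, are a sample from a law in $\cP(\Delta)$ whose parameter $\eta$ equals $\var(\Phi(X))/4$.

\begin{coro}\label{cor:coin}
If $\Delta=o(n^{5/4})$, then $\gamma(\rho)\to0$ for every fixed $\rho>0$. If $\Delta/n^{5/4}\to\infty$, there are laws in $\cP(\Delta)$ with $S=1$ for which $(Y_{(1)},\dots,Y_{(n)})$ is at total variation distance $o(1)$ from $n$ independent fair signs.
\end{coro}

Between the two transitions, the problem can be solved exactly for bounded outputs. Let $\overline N$ be the standard Gaussian tail function and put
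$$ T_\delta=\widehat\eta^{(1)}-(1-\delta)\,\widehat\eta^{(2)},\qquad 0<\delta\le1. $$

\begin{theorem}\label{th:sharp}
Restrict $\cP(\Delta)$ to the laws with $|Y|\le1$. Suppose that $\Delta/\sqrt n\to\infty$, $\Delta/n^{5/4}\to0$ and $n^{5/2}\rho^3/\Delta^2\to\theta\in(0,\infty)$. Then
$$ \lim_{n\to\infty}\gamma(\rho)=2\,\overline N\Big(\frac{\theta}{3\sqrt2}\Big). $$
For fixed $\delta$, the test that rejects when $\sqrt n\,T_\delta>(2-\delta)\theta/6$ has total error at most
$$ 2\,\overline N\bigg(\frac{(2-\delta)\,\theta}{6\sqrt{1+(1-\delta)^2}}\bigg)+o(1). $$
\end{theorem}

The two expressions agree as $\delta\to0$. In this regime two lags are asymptotically as good as the whole sorted sample, and the second should be subtracted from the first. This contrasts with the equal weights that are appropriate under \eqref{H3}.

\section{Least favourable models}\label{sec:models}

Sorting hides the distances between inputs. Write $X=x(U)$, where $U$ is uniform on $[0,1]$ and $x$ is the quantile function of $X$. On $\cP(\Delta)$, the function $g=\Phi\circ x$ has total variation $\TV(g)\le\Delta$, and $\eta=\int_0^1g^2$.

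Conversely, let $g:[0,1]\to[-1,1]$ be a step function. Its \emph{binary model} has $Y\in\{-1,1\}$ and $\E(Y|U)=g(U)$. Suppose that $x:[0,1]\to[0,\Delta]$ is strictly increasing and $|g(u)-g(v)|\le|x(u)-x(v)|$. Then the law of $(x(U),Y)$ belongs to $\cP(\Delta)$: interpolate $\Phi$ linearly across the gaps in the range of $x$, and take $V=1-\Phi^2$. If $\TV(g)<\Delta$, one such map is
$$ x(u)=\big(\Delta-\TV(g)\big)u+\TV\big(g|_{[0,u]}\big). $$
The law of the sorted outputs does not depend on $x$. A rank-based method must therefore cope with bounded variation, although $\Phi$ is Lipschitz.

We use three random choices of $g$ and compare each with $g=0$.

\medskip
\noindent\textbf{Model A (a few narrow steps).} Let $M=\lfloor\Delta\rfloor$, $h=(n\Delta)^{-2/3}$ and $0<a\le1/8$. Put $g=as_j$ on $I_j=[(j-1)h,jh)$ for $1\le j\le M$, with independent fair signs $s_j$, and $g=0$ elsewhere. With $\xi$ an independent standard Gaussian variable, set
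$$ Y=g(U)+\xi\,\mathbf 1_{U>1/2},\qquad X=\tfrac14U+2a\,\#\{1\le j\le M:jh\le U\}+\tfrac12\mathbf 1_{U>1/2}. $$
This law belongs to $\cP(\Delta)$, as does the law with $g=0$ and the same $X$. The steps are observed without noise and are plainly visible in the sorted outputs. The lagged estimators lose them by adding products from the noisy half of the sample.

\medskip
\noindent\textbf{Model B (many low steps).} Divide $[0,1]$ into $B$ equal cells. Let $s_1,\dots,s_B$ be independent, equal to $1$ and $-1$ with probability $p/2$ each, and to $0$ otherwise. Take the binary model with $g=as_b$ on cell $b$, where $0<a\le1$.

\medskip
\noindent\textbf{Model C (square waves).} Keep the cells and the variables $s_b$ of Model B. Let $\psi$ be $1$-periodic, equal to $-1$ on $[1/4,3/4)$ and to $1$ on the rest of $[0,1)$. For an integer $q\ge1$, take the binary model with $g(u)=s_b\psi(Bqu)$ on cell $b$. If $\nu$ of the $s_b$ are nonzero, then
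\begin{equation}\label{eq:C}
\E(Y)=0,\qquad S=\eta=\nu/B,\qquad \TV(g)\le(4q+2)\nu .
\end{equation}
Consider one period in a cell with $s_b\ne0$. If it contains one sample point, the output is a fair sign. If it contains two, each of the four ordered pairs of signs has probability exactly $1/4$. Only periods with at least three points carry information.

For three points, enumerating their positions in the three pieces of the period shows that the first two outputs differ with probability $15/32$. So do the last two, while the first and third differ with probability $9/16$. After averaging over the sign of $s_b$, the ordered triple therefore has density
\begin{equation}\label{eq:triple}
1+\tfrac1{16}\,(y_1y_2+y_2y_3-2y_1y_3)
\end{equation}
with respect to three fair signs. The need for triples produces the exponent $5/4$, and the signs in \eqref{eq:triple} produce the weights $(1,-1)$.

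\section{Conclusion}

Under \eqref{H1} and \eqref{H2} on a fixed interval, the average of $n^{1/3}$ lags has the smallest order of excess risk among lag-based estimators. Choosing the resolution locally improves the exponent from $2/3$ to $3/4$, and only the input values allow $4/5$. When the interval is longer than $\sqrt n$, the original lag-one estimator attains the rank-based detection rate.

These are worst-case results. The lower bounds for the excess risk come from small values of $\eta$ and from input laws with gaps in their support, both of which the assumptions of \cite{KR} allow. We do not claim the same rates when the input density is bounded below. Our procedures use a known $\Delta$, and for $\Delta>\sqrt n$ we treat detection only.

\section{Appendix}

Let $\mathcal F_n$ be generated by the inputs. We write $y_i=Y_{(i)}$, $\phi_i=\Phi(X_{(i)})$ and $e_i=y_i-\phi_i$. Given $\mathcal F_n$, the $e_i$ are independent and centred, with variances at most one. Also $|\phi_i|\le1$ and $\sum_i|\phi_{i+1}-\phi_i|\le\Delta$. The Euclidean, $\ell^1$ and Frobenius norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_F$. Constants $c,C$ may change from line to line.

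\subsection*{Technical lemmas}

\begin{lemma}\label{lem:quad}
Restrict $y,\phi,e$ to a set of ranks and put $Q^*=2\phi^\top y-|\phi|^2$. Let $W$ be symmetric and $\mathcal F_n$-measurable, with zero diagonal. Given $\mathcal F_n$, the variable $y^\top Wy-Q^*$ has mean $\phi^\top(W-\mathrm{Id})\phi$ and variance at most $4|(W-\mathrm{Id})\phi|^2+2|W|_F^2$.

In particular, if $\pi$ is an $\mathcal F_n$-measurable partition of the set into groups of size at least two, then $Q(\pi)-Q^*$ has conditional mean $-b(\pi)$ and conditional variance at most $8b(\pi)+4\,\#\pi$, where
$$ b(\pi)=\sum_{I\in\pi}\frac{|I|}{|I|-1}\sum_{i\in I}(\phi_i-\bar\phi_I)^2\le\frac12\sum_{I\in\pi}|I|\,(\osc_I\phi)^2 . $$
Here $\bar\phi_I$ and $\osc_I\phi$ are the mean and the range of $\phi$ on $I$.
\end{lemma}

\begin{proof}
We have
$$ y^\top Wy-Q^*=\phi^\top(W-\mathrm{Id})\phi+2e^\top(W-\mathrm{Id})\phi+e^\top We . $$
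Since the diagonal of $W$ vanishes, the last two terms are conditionally centred and uncorrelated, and their variances have the stated bounds. For $Q(\pi)$, coordinate $i\in I$ of $(W-\mathrm{Id})\phi$ equals $\frac{|I|}{|I|-1}(\bar\phi_I-\phi_i)$, and $|W|_F^2=\sum_I\frac{|I|}{|I|-1}$. It remains to use $\frac{|I|}{|I|-1}\le2$ and the fact that a variance is at most a quarter of the squared range.
\end{proof}

As $\osc_I\phi\le2$, disjoint pairs and triples of consecutive ranks contribute at most $3\Delta$ in total to $b(\pi)$.

\begin{lemma}\label{lem:reduce}
Suppose $n\rho\to\infty$. Consider a law in $\cP(\Delta)$ with $\eta=0$, and a random model which, with probability $1-o(1)$, lies in $\cP(\Delta)$ and has $\rho\le\eta\le3\rho$. Suppose that the laws of a statistic under the null and under the mixture are at total variation distance at most $d$. Then every test based on this statistic has total error at least $1-d-o(1)$. If $d\le1/4$, every estimator based on it has $\cR(\widehat\eta)\ge\rho/4$ for large $n$.
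\end{lemma}

\begin{proof}
The first claim follows from the definition of total variation. Since $\sigma_\opt^2\le5\eta$, Chebyshev's inequality bounds the sum of the errors of the test $\widehat\eta>\rho/2$, under the null and the mixture, by $8\rho^{-2}\big(\cR(\widehat\eta)+\sqrt{15\rho/n}\big)^2+o(1)$. This must be at least $3/4-o(1)$.
\end{proof}

The next lemma uses Gaussian integration by parts, as in the Malliavin calculus \cite{Nua}.

\begin{lemma}\label{lem:shift}
Let $K\ge4$, $N\ge5K^2$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. Define $A\in\mathbb R^K$ by $A_\ell=\sum_{i=1}^{N-\ell}\xi_i\xi_{i+\ell}$. For every $\alpha\in\mathbb R^K$, the laws of $A$ and $A+\alpha$ are at total variation distance at most $C|\alpha|/\sqrt N$.
\end{lemma}

\begin{proof}
Let $L_\ell$ be the $N\times N$ matrix with entries $\mathbf 1_{|i-j|=\ell}$. For $z\in\mathbb R^N$, let $D(z)$ be the $K\times N$ matrix with rows $(L_\ell z)^\top$. The Jacobian of $A$ is $D=D(\xi)$. Let $\lambda$ be the smallest eigenvalue of $\Gamma=DD^\top$. We first show that
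\begin{equation}\label{eq:lambda}
\E(\lambda^{-2})\le C/N^2 .
\end{equation}
For $K<i\le N-K$, column $i$ of $D$ is $(\xi_{i-\ell}+\xi_{i+\ell})_{\ell\le K}$, a centred Gaussian vector with covariance $2\,\mathrm{Id}$. Columns in the same residue class modulo $2K+1$ are independent. Each class contains at least $d=\lfloor(N-2K)/(2K+1)\rfloor\ge2K$ of them. Hence $\lambda\ge2\sum_{r=1}^{2K+1}\lambda_r$, where each $\sqrt{\lambda_r}$ is the least singular value of a $K\times d$ standard Gaussian matrix. By \cite[Proposition 10.4]{HMT}, when $d-K\ge4$,
$$ \PP\Big(\lambda_r^{-1/2}\ge\frac{\mathrm e\sqrt d}{d-K+1}\,t\Big)\le t^{-(d-K+1)},\qquad t\ge1. $$
Thus $\E(\lambda_r^{-2})\le C/d^2$, and \eqref{eq:lambda} follows from the convexity of $t\mapsto t^{-2}$.

For $\varepsilon>0$, set $\Gamma_\varepsilon=\Gamma+\varepsilon\,\mathrm{Id}$, $\beta=\Gamma_\varepsilon^{-1}\alpha$, $L_\beta=\sum_\ell\beta_\ell L_\ell$ and $v=D^\top\beta=L_\beta\xi$. The field $v$ is smooth in $\xi$, and it and its derivatives have polynomial growth. Differentiating $\Gamma_\varepsilon\beta=\alpha$ and using $D(z)v=D(v)z$ gives its Jacobian,
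$$ \nabla v=(\mathrm{Id}-D^\top\Gamma_\varepsilon^{-1}D)L_\beta-D^\top\Gamma_\varepsilon^{-1}D(v). $$
The operator norms of $\mathrm{Id}-D^\top\Gamma_\varepsilon^{-1}D$ and $D^\top\Gamma_\varepsilon^{-1}$ are at most $1$ and $\lambda^{-1/2}$. Also $|L_\beta|_F\le\sqrt{2N}|\beta|$ and $|D(v)|_F\le2\sqrt K|v|$. Therefore
$$ |v|\le\lambda^{-1/2}|\alpha|,\qquad|\nabla v|_F\le\big(\sqrt{2N}+2\sqrt K\big)\lambda^{-1}|\alpha|. $$
Gaussian integration by parts and \eqref{eq:lambda} now give
$$ \E\big((\xi^\top v-\operatorname{div}v)^2\big)=\E|v|^2+\E\operatorname{tr}\big((\nabla v)^2\big)\le C|\alpha|^2/N . $$
For smooth compactly supported $f$ with $|f|\le1$, another integration by parts gives
$$ \big|\E\big(\nabla f(A)^\top\Gamma\Gamma_\varepsilon^{-1}\alpha\big)\big|=\big|\E\big(f(A)(\xi^\top v-\operatorname{div}v)\big)\big|\le C|\alpha|/\sqrt N. $$
As $\varepsilon\to0$, the left side tends to $|\E(\nabla f(A)^\top\alpha)|$ by dominated convergence. Apply the resulting bound to $f(\cdot+t\alpha)$ and integrate over $t\in[0,1]$.
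\end{proof}

\begin{lemma}\label{lem:waves}
In Model C, suppose that the number $N_b$ of points in each cell is observed together with the vector $y^b$ of its sorted outputs. The likelihood ratio of the mixture against $g=0$ is
$$ \prod_{b=1}^B(1+\zeta_b),\qquad\zeta_b=pq^{-2}f_{N_b,q}(y^b), $$
where $f_{N,q}$ has mean zero under fair signs and $|f_{N,q}|\le N^32^N$. It vanishes for $N\le2$. For fixed $N\ge3$, its second moment under fair signs converges, as $q\to\infty$, to
$$ w_N=\Big(\frac{N(N-1)}{96}\Big)^2(8N-18). $$
Except for this limit, the statements also hold with $p=1$ and all $s_b$ fixed to $1$.
\end{lemma}

\begin{proof}
The counts have the same law under both hypotheses, and the cells are independent given the counts. Write $1+q^{-2}f_{N,q}$ for the density of the sorted outputs of a cell with $N$ points, given $s_b\ne0$. Given $s_b$ and the numbers of points in the $q$ periods, the periods are independent. By Section \ref{sec:models}, the outputs are then fair signs unless some period contains at least three points. This event has probability at most $\binom N3q^{-2}$. Since every density with respect to $N$ fair signs is at most $2^N$, the bound on $f_{N,q}$ follows.

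Up to an event of probability $O(q^{-3})$, the exceptional event consists of one period with three points and no other period with more than one. Its probability is $\binom N3q^{-2}(1+o(1))$, and the triple is equally likely to occupy each of the $N-2$ positions. By \eqref{eq:triple},
$$ f_{N,q}(y)\longrightarrow\frac{N(N-1)}{96}\sum_{i=1}^{N-2}(y_iy_{i+1}+y_{i+1}y_{i+2}-2y_iy_{i+2}). $$
Distinct products are orthonormal, so the sum has second moment $2+4(N-3)+4(N-2)=8N-18$.
\end{proof}

\begin{lemma}\label{lem:T}
Fix $\delta\in(0,1]$ and put $\kappa=\sqrt{(2-\delta)/\delta}$. For each law in $\cP(\Delta)$ there is $H\ge0$ such that
\begin{gather}
\E(T_\delta)\ge(2-\delta-o(1))\,H,\label{eq:mean}\\
\eta\le\big(3(\Delta+2)^2H/n^2\big)^{1/3}+\kappa\sqrt{\eta H},\label{eq:interp}
\end{gather}
where $o(1)$ depends only on $n$ and $\delta$. Moreover, writing $nT_\delta=y^\top Wy$ with $W$ symmetric,
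\begin{equation}\label{eq:fluct}
\big\|n\big(T_\delta-\E(T_\delta)\big)-e^\top We\big\|^2\le Cn\eta ,
\end{equation}
and $e^\top We$ has conditional variance at most $\big(1+(1-\delta)^2+o(1)\big)n$.
\end{lemma}

\begin{proof}
Extend $g=\Phi\circ x$ by zero outside $[0,1]$, so that its total variation on $\mathbb R$ is at most $\Delta+2$. Counting the sample points between two given ones shows that, for $\ell=1,2$,
$$ \E(\widehat\eta^{(\ell)})=n\iint_{u<v}g(u)g(v)\,k_\ell\big(n(v-u)\big)\,du\,dv, $$
where $k_1(t)=(1-t/n)_+^{n-2}$ and $k_2(t)=\frac{n-1}n\,t\,(1-t/n)_+^{n-3}$. By Plancherel's identity, with $\widehat g(\omega)=\int g(u)\mathrm e^{-\mathrm i\omega u}du$,
$$ \E(\widehat\eta^{(\ell)})=\frac1{2\pi}\int|\widehat g(\omega)|^2\mu_\ell(\omega/n)\,d\omega,\qquad\mu_\ell(\omega)=\int_0^\infty k_\ell(t)\cos(\omega t)\,dt . $$
The differences $k_1(t)-\mathrm e^{-t}$ and $k_2(t)-t\mathrm e^{-t}$ tend to zero in $L^1(0,\infty)$, as do their second derivatives, and their first derivatives at zero tend to zero. Two integrations by parts give, uniformly in $\omega$,
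$$ \mu_1(\omega)-(1-\delta)\mu_2(\omega)=(2-\delta)\frac{\kappa^{-2}+\omega^2}{(1+\omega^2)^2}+\frac{o(1)}{1+\omega^2}\ge\frac{2-\delta-o(1)}{\kappa^2+\omega^2}. $$
The last step uses $(\kappa^{-2}+\omega^2)(\kappa^2+\omega^2)\ge(1+\omega^2)^2$. This proves \eqref{eq:mean} with
$$ H=n^2\int G^2,\qquad G(u)=\int_{-\infty}^u\mathrm e^{-\kappa n(u-v)}g(v)\,dv . $$

If $H=0$, then $g=0$ almost everywhere and \eqref{eq:interp} holds. Otherwise, for $z>0$, let $f$ be the odd function with $f'(t)=(1-t^2/z^2)_+$, so that $|f|\le2z/3$. Since $g=G'+\kappa nG$ and $|g|\le1$, almost everywhere
$$ g^2\le g^2f'(G)+G^2/z^2\le g\,(f\circ G)'+\kappa n|gG|+G^2/z^2 . $$
Integrate, using integration by parts for the first term and the Cauchy--Schwarz inequality for the second:
$$ \eta\le\tfrac23z(\Delta+2)+\kappa\sqrt{\eta H}+H/(nz)^2 . $$
The choice $z^3=3H/(n^2(\Delta+2))$ gives \eqref{eq:interp}.

Finally, $nT_\delta=\phi^\top W\phi+2e^\top W\phi+e^\top We$. The matrix $W$ has bounded entries and at most four nonzero entries per row, so $\|e^\top W\phi\|^2\le C\,\E|\phi|^2=Cn\eta$. For $\ell\le2$, deleting the point of rank $r$ changes $Z=\sum_i\phi_i\phi_{i+\ell}$ by at most $C\sum_{|i-r|\le2}|\phi_i|$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\var(Z)\le\sum_j\E((Z-Z_j)^2)$ whenever $Z_j$ is a function of the inputs other than $X_j$. It yields $\var(Z)\le Cn\eta$, hence \eqref{eq:fluct}. The last claim follows from $2|W|_F^2=\frac{n^2}{n-1}+(1-\delta)^2\frac{n^2}{n-2}$.
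\end{proof}

\subsection*{Proof of Theorem \ref{th:lag}}

\emph{Upper bound.} Let $k\le n/2$. We have $n\widehat\eta^{(k)}_\av=y^\top Wy$ with $W_{i,i\pm\ell}=n/(2k(n-\ell))$ for $1\le\ell\le k$, so $|W|_F^2\le n/k$. Let $W_0$ be obtained by replacing these entries with $1/(2k)$. Then $|(W-W_0)\phi|_1\le2k$. The sequence $\phi$, extended by zero, has variation at most $\Delta+2$, so $|(W_0-\mathrm{Id})\phi|_1\le k(\Delta+2)$. Thus $|(W-\mathrm{Id})\phi|_1\le5k\Delta$, and every coordinate of this vector is at most $3$ in absolute value. Lemma \ref{lem:quad} gives
$$ n^2\|\widehat\eta^{(k)}_\av-\eta_n^*\|^2\le25k^2\Delta^2+60k\Delta+2n/k, $$
which is at most $C(n\Delta)^{2/3}$ for the stated $k$.

\medskip
\noindent\emph{Lower bound.} Use Model A. Here $nh\ge1$, $Mh\le n^{-1/2}$ and
$$ \eta=a^2Mh\ge\tfrac12a^2\Delta^{1/3}n^{-2/3}. $$
With probability $1-o(1)$, at least $K$ of the $U_i$ lie in $[Mh,1/2]$, and a number $N\ge n/3\ge5K^2$ of them exceed $1/2$. On this event, no product of lag at most $K$ joins a step to a noisy output. Given the inputs and the signs, the vector $((n-\ell)\widehat\eta^{(\ell)})_{\ell\le K}$ thus has the law of $A+\alpha$, with $A$ as in Lemma \ref{lem:shift} and $\alpha_\ell=\sum_i\phi_i\phi_{i+\ell}$. When $g=0$, it has the law of $A$.

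Let $N_j$ count the points in $I_j$, and let $\nu_\ell^{jj'}$ count the indices $i$ with $U_{(i)}\in I_j$ and $U_{(i+\ell)}\in I_{j'}$. Then
$$ \alpha_\ell=a^2\sum_{j\le j'}s_js_{j'}\nu_\ell^{jj'},\qquad\nu_\ell^{jj'}\le N_j,\qquad\sum_\ell\nu_\ell^{jj'}\le N_jN_{j'} . $$
Averaging over the signs, then using H\"older's inequality and $\E(N_j^3)\le5(nh)^3$, we get
\begin{align*}
\E|\alpha|^2&=a^4\,\E\sum_\ell\Big[\Big(\sum_j\nu_\ell^{jj}\Big)^2+\sum_{j<j'}(\nu_\ell^{jj'})^2\Big]\\
&\le2a^4\sum_{j,j'}\E(N_j^2N_{j'})\le10a^4M^2(nh)^3\le10a^4n .
\end{align*}
The inputs have the same law in all these models. By Lemma \ref{lem:shift} and the convexity of total variation, the two joint laws of the inputs and the first $K$ lagged estimators are at distance at most $Ca^2+o(1)$. Choose $a$ small and apply Lemma \ref{lem:reduce}. \qed

\subsection*{Proof of Theorem \ref{th:rank}}

\emph{Upper bound.} All moments in this part are conditional on $\mathcal F_n$. Fix a block, let $t$ be the variation of $\phi$ on it, and put $\tau=t\sqrt m$. Write $b_{r,j}=b(\pi_{r,j})$ and $d_{r,j}=\E(D_{r,j})=b_{r,j-1}-b_{r,j}$. Lemma \ref{lem:quad} gives
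\begin{gather*}
b_{r,j}\le\tau^22^{-j-1},\qquad b_{r,J-1}\le2t,\qquad|d_{r,j}|\le\tau^22^{-j},\\
\|D_{r,j}-d_{r,j}\|\le C\big(2^{j/2}+\tau2^{-j/2}\big).
\end{gather*}
The restrictions $\phi^r,\phi^{r'}$ of $\phi$ to two strands satisfy $|\phi^r-\phi^{r'}|_1\le t$. At level $j$ both strands use the same symmetric stochastic matrix $W$, so
$$ |b_{r,j}-b_{r',j}|=\big|(\phi^r-\phi^{r'})^\top(\mathrm{Id}-W)(\phi^r+\phi^{r'})\big|\le4t . $$
Hence $|d_{r,j}-d_{r',j}|\le8t$.

Let $Q_r^*$ be the quantity $Q^*$ for strand $r$. The contribution of this strand to $n(\widehat\eta_\loc-\eta_n^*)$ is
$$ \underbrace{Q(\pi_{r,0})-Q_r^*+b_{r,0}}_{R_1}+\underbrace{\sum_j\chi_{r,j}(D_{r,j}-d_{r,j})}_{R_2}-\underbrace{\sum_j(1-\chi_{r,j})d_{r,j}}_{R_3}-b_{r,J-1}. $$
The term $R_1$ is centred and $\|R_1\|\le C(1+\tau)$.

The strands are independent. Thus $R_2$ is centred, and its $j$th term has norm $\|D_{r,j}-d_{r,j}\|\,\PP(\chi_{r,j}=1)^{1/2}$. Bounding the probability by one, the terms with $2^j\le\tau^2$ contribute at most $C\tau$. If $2^j>\tau^2$, then $\E(D_{r',j}^2)\le C2^j$ for every strand $r'$. Chebyshev's inequality, applied to the two other strands, gives $\PP(\chi_{r,j}=1)\le C4^{-j}$. The $j$th term then has norm at most $C2^{-j/2}$. Consequently $\|R_2\|\le C(1+\tau)$.

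If $\chi_{r,j}=0$, some other strand has $|D_{r',j}|\le2^j$. Therefore
$$ (1-\chi_{r,j})|d_{r,j}|\le8t+2^j+\sum_{r'\ne r}|D_{r',j}-d_{r',j}| . $$
Use this when $2^j\le\tau$, and use $|d_{r,j}|\le\tau^22^{-j}$ otherwise. Since $Jt\le C\tau$, we obtain $\|R_3\|\le C\tau$.

The contribution of a block therefore has mean at most $C\tau$ in absolute value, and standard deviation at most $C(1+\tau)$. The blocks are independent, there are at most $n/m$ of them, and their values of $\tau$ sum to at most $\Delta\sqrt m$. By Lemma \ref{lem:quad}, the final stretch contributes a term of norm at most $C(\Delta+\sqrt m)$. Altogether,
$$ n\|\widehat\eta_\loc-\eta_n^*\|\le C\big(\Delta\sqrt m+\sqrt{n/m}\big)\le C\Delta^{1/2}n^{1/4}. $$
This bound is deterministic, so it also holds unconditionally.

\medskip
\noindent\emph{Lower bound.} Use Model B and reveal all the pairs $(U_i,Y_i)$. One pair has density $1+Yg(U)$ with respect to the null. If $\tilde g$ is an independent copy of $g$, the chi-square divergence of the mixture from the null satisfies
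\begin{equation}\label{eq:chi}
1+\chi^2=\E\Big[\Big(1+\int g\tilde g\Big)^n\Big]\le\E\exp\Big(n\int g\tilde g\Big)=\Big(1+p^2\big(\cosh(na^2/B)-1\big)\Big)^B .
\end{equation}
Take $B=\lfloor\Delta\sqrt n\rfloor\le n$, $p=B^{-1/2}$ and $a^2=c_0B/n$, where $0<c_0<1/9$. Then $1+\chi^2\le\exp(\cosh c_0-1)$, so the total variation distance is arbitrarily small for small $c_0$.

With probability $1-o(1)$, the number of nonzero $s_b$ lies between $\sqrt B/2$ and $3\sqrt B/2$. In that case $\TV(g)\le3a\sqrt B<\Delta$ and $\rho\le\eta\le3\rho$, where $\rho=c_0\sqrt B/(2n)$. Section \ref{sec:models} provides a law in $\cP(\Delta)$ with the same sorted outputs, and Lemma \ref{lem:reduce} concludes. \qed

\subsection*{Proof of Proposition \ref{prop:all}}

Let $B=\lceil(n\Delta^2)^{2/5}\rceil$. The restriction on $\Delta$ gives $\Delta\le\sqrt B$. Divide $[0,\Delta]$ into $B$ equal bins, and divide the ranks into consecutive pairs and at most one triple. Merge the groups that lie entirely in the same bin. Fewer than $B$ groups straddle a boundary, so the resulting partition $\pi$ satisfies
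$$ \#\pi\le2B,\qquad b(\pi)\le\frac{n\Delta^2}{2B^2}+3\Delta\le4\sqrt B . $$
Lemma \ref{lem:quad} gives $\|Q(\pi)/n-\eta_n^*\|\le C\sqrt B/n$, which is the upper bound.

For the lower bound, use Model B with this $B$, with $p=1$ and with $a^2=c_0\sqrt B/n$. Take $x(u)=u/2+2a\lfloor Bu\rfloor$ under the null and under every alternative. Since $aB\le2^{5/4}\sqrt{c_0}\,\Delta$, all these laws belong to $\cP(\Delta)$ for small $c_0$. As $x$ is fixed, \eqref{eq:chi} applies to the whole sample and gives $1+\chi^2\le\exp(c_0^2/2)$. Apply Lemma \ref{lem:reduce} with $\rho=\eta=a^2$. \qed

\subsection*{Proof of Theorem \ref{th:detect} and Corollary \ref{cor:coin}}

Suppose first that $\Delta\le\sqrt n$. The lower bound was obtained in the proof of Theorem \ref{th:rank}. By the same theorem and Chebyshev's inequality, the test $\widehat\eta_\loc>\rho/2$ has total error at most $C(\rho_n^2/\rho^2+1/(n\rho))$, which gives the upper bound.

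Now let $\Delta>\sqrt n$. Lemma \ref{lem:T} with $\delta=1$ gives, for large $n$,
$$ \E(\widehat\eta^{(1)})\ge c\min\big(\eta,\ n^2\eta^3/\Delta^2\big),\qquad\var(\widehat\eta^{(1)})\le C/n . $$
The mean is zero if $\eta=0$. It is at least $cC_\varepsilon/\sqrt n$ if $\eta\ge C_\varepsilon\Delta^{2/3}n^{-5/6}$ with $C_\varepsilon>1$. Thresholding at half this value proves the upper bound for $\Delta\le n^{5/4}$. For larger $\Delta$, the alternative $\eta\ge C_\varepsilon$ is empty.

For the lower bound, use Model C with $B=n$. The counts satisfy $\E(z^{N_b})\le\mathrm e^{z-1}$ for $z\ge1$. By Lemma \ref{lem:waves}, the Kullback--Leibler divergence of the mixture from the null is at most
\begin{equation}\label{eq:KL}
\sum_b\E_0(\zeta_b^2)\le Cnp^2q^{-4},
\end{equation}
where $\E_0$ is the null expectation. Take $\rho=c_\varepsilon\rho_n$ with $c_\varepsilon\le1/20$, and set $p=2\rho$ and $q=\lfloor\Delta/(20n\rho)\rfloor$. Since $\Delta/(n\rho)\ge c_\varepsilon^{-1}(\Delta/\sqrt n)^{1/3}$, we have $q\ge1$. With probability $1-o(1)$, $n\rho\le\nu\le3n\rho$. Then \eqref{eq:C} gives $\rho\le\eta\le3\rho$ and $\TV(g)\le18qn\rho<\Delta$. The bound \eqref{eq:KL} is at most $Cn^5\rho^6/\Delta^4\le Cc_\varepsilon^6$. Pinsker's inequality and Lemma \ref{lem:reduce} finish the proof of the theorem.

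The first part of the corollary holds because $\rho_n\to0$. For the second, take $B=n$, all $s_b=1$ and $q=\lfloor\Delta/(7n)\rfloor$. Then $S=1$ and $\TV(g)<\Delta$, while the bound \eqref{eq:KL} with $p=1$ tends to zero. \qed

\subsection*{Proof of Theorem \ref{th:sharp}}

The assumptions imply $\rho\to0$ and $\sqrt n\,\rho\to\infty$.

\medskip
\noindent\emph{Upper bound.} Fix $\delta$ and use the notation of Lemma \ref{lem:T}. Given $\mathcal F_n$, the variable $e^\top We$ is a sum of at most $n$ centred, uniformly bounded, $2$-dependent terms. Such a sum, divided by $\sqrt n$, is asymptotically Gaussian whenever its variance converges to a positive limit \cite{Berk}. It tends to zero in probability when the limit is zero. Passing to subsequences, we obtain for every $z>0$, uniformly over the laws and the inputs,
\begin{equation}\label{eq:tail}
\PP\big(\pm e^\top We\ge z\sqrt n\ \big|\ \mathcal F_n\big)\le\overline N\Big(z\big/\sqrt{1+(1-\delta)^2}\Big)+o(1).
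\end{equation}
If $\eta=0$, then $nT_\delta=e^\top We$, so \eqref{eq:tail} bounds the probability of rejection as required.

Take any sequence of laws with $\eta\ge\rho$, and a subsequence along which $\sqrt nH$ converges in $[0,\infty]$. If the limit is infinite, the probability of acceptance tends to zero, by \eqref{eq:mean} and $\var(T_\delta)\le C/n$. Otherwise $H/\eta\to0$, and \eqref{eq:interp} gives $\eta^3\le(3+o(1))\Delta^2H/n^2$. Hence $\lim\sqrt nH\ge\theta/3$ and $\eta=O(\rho)\to0$. By \eqref{eq:mean} and \eqref{eq:fluct},
$$ \sqrt n\,T_\delta\ge(2-\delta)\theta/3+e^\top We/\sqrt n-o_P(1). $$
Applying \eqref{eq:tail} again proves the stated bound on the total error. Letting $\delta\to0$ gives $\limsup\gamma(\rho)\le2\overline N(\theta/(3\sqrt2))$.

\medskip
\noindent\emph{Lower bound.} Fix $\varepsilon>0$ and $\lambda\ge1$. Use Model C with
$$ B=\lfloor n/\lambda\rfloor,\qquad p=(1+\varepsilon)\rho,\qquad q=\Big\lfloor\frac{\Delta}{4(1+\varepsilon)pB}\Big\rfloor . $$
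Then $pB\to\infty$ and $q\asymp(\Delta/\sqrt n)^{1/3}\to\infty$. By \eqref{eq:C}, we have $\eta\ge\rho$ and $\TV(g)<\Delta$ with probability $1-o(1)$. Also
$$ Bp^2q^{-4}\longrightarrow256\,(1+\varepsilon)^{10}\,\theta^2\lambda^{-5}. $$

Work under the null. Given the counts, the $\zeta_b$ of Lemma \ref{lem:waves} are independent and centred. The empirical distribution of the counts converges in probability to the Poisson law of mean $\lambda$, and $\E(z^{N_b})$ is bounded in $n$ for every $z\ge1$. By the bound and the limit in Lemma \ref{lem:waves},
$$ \sum_b\E_0(\zeta_b^2\,|\,N_b)\longrightarrow\varsigma^2:=256\,(1+\varepsilon)^{10}\,\theta^2\lambda^{-5}\,\E(w_N) $$
in probability, where $N$ is Poisson with mean $\lambda$ and $w_N=0$ for $N\le2$. Moreover, $\sum_b\E_0(|\zeta_b|^3+\zeta_b^4)=O(n^{-1/2})$. Hence $\max_b|\zeta_b|\to0$ and $\sum_b\zeta_b^2\to\varsigma^2$ in probability. Lyapunov's theorem, applied given the counts, shows that $\sum_b\zeta_b$ converges in law to $\mathcal N(0,\varsigma^2)$.

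Expanding the logarithm, the likelihood ratio $\Lambda=\prod_b(1+\zeta_b)$ therefore satisfies $\log\Lambda\to\mathcal N(-\varsigma^2/2,\varsigma^2)$ in law. By the Neyman--Pearson lemma,
$$ \gamma(\rho)\ge\E_0\big(\min(1,\Lambda)\big)-o(1)\longrightarrow2\,\overline N(\varsigma/2). $$
Finally, $\lambda^{-5}\E(w_N)\to8/96^2$ as $\lambda\to\infty$. Letting also $\varepsilon\to0$ gives $\varsigma^2\to2\theta^2/9$, that is, $\varsigma/2\to\theta/(3\sqrt2)$. \qed

\end{document}
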